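\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\Select}{Select}
\DeclareMathOperator{\poly}{poly}
\newcommand{\one}{\mathbf{1}}

\title{Exact Distillation of Decision Trees of Any Depth\\ under the Linear Representation Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decision tree distillation is the task of turning a network that implicitly computes a decision tree into an explicit tree of the same size. If only the outputs of the network can be queried, the task is NP-hard for arbitrary input distributions. Boix-Adser\`a (2024) studied it under the linear representation hypothesis, which says that every node of the tree is a linear function of an internal representation of the network. His algorithm for arbitrary distributions is exponential in the depth of the tree, and he asked whether a polynomial dependence is possible. We show that it is. For $d$ Boolean inputs, a representation of dimension $m$ and probes of norm at most $\tau$, we give a deterministic algorithm that evaluates the representation $\mathcal{O}(dm\log(2\tau))$ times and runs in time $\poly(d,m,\log\tau)$. It uses no samples. It returns a tree that is no larger than the hidden one and agrees with the network on every input, so one run serves all distributions. The algorithm tolerates probe errors of order $(m\log(2\tau))^{-1/2}$, which is optimal for exact recovery from queries up to polylogarithmic factors. We also list, in polynomial time, all linearly represented conjunctions that a given input satisfies. This extends distillation to numerical attributes, agnostic labels, DNF formulas and tree ensembles.
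\end{abstract}

\section{Introduction}

Decision trees have been used for three decades to explain the predictions of trained neural networks; see, e.g.,~\cite{craven,frosst}. Replacing a network by a tree is an instance of model distillation~\cite{bucila,hinton}. The obvious approach is to treat the network as a labeling oracle, but learning a smallest tree from such an oracle is NP-hard~\cite{kst}. A network offers more than labels, however. Its intermediate computations can often be read from its internal representation by linear probes~\cite{alain}. Boix-Adser\`a~\cite{boix} formalized this \emph{linear representation hypothesis} for decision trees, and proved that it makes distillation tractable under the uniform distribution.

This paper is concerned with \emph{arbitrary} input distributions. In that case the algorithm of~\cite{boix} takes time exponential in the depth of the tree, and whether the dependence can be made polynomial is stated there as an open problem. The difficulty is that a deep node covers an exponentially small part of the domain and may still carry most of the probability. We settle the problem affirmatively. In fact, the running time of our algorithm is bounded independently of the depth, and the tree it returns is correct on every input.

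Our argument identifies a node through its two extreme corners. The lower corner of a node is its first point in lexicographic order. The probe of the node vanishes on all earlier points, so the representation of that corner is linearly independent of everything before it. In dimension $m$ this can happen at most $m$ times, whatever else the network represents and however small the nodes are.

Section~\ref{sec:model} defines the problem, reviews what is known, and gives examples and two lower bounds. Section~\ref{sec:main} contains our two main results. Theorem~\ref{thm:bool} treats Boolean attributes and answers the question of~\cite{boix}. Theorem~\ref{thm:gen} uses more evaluations but is more general: it handles numerical attributes, and it finds a represented rule even when no coarser rule is represented. We derive from it guarantees for agnostic distillation, DNF formulas, ensembles, and binary features in superposition. Section~\ref{sec:concl} lists the questions that remain.

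\section*{Notation}

The domain is $X=\{0,\dots,q-1\}^d$ with $q=2^b$. The Boolean case is $q=2$. We write $x\le y$ for the coordinatewise order and $x\prec y$ for the strict lexicographic order. The coordinatewise maximum and minimum are $x\vee y$ and $x\wedge y$. For $\ell\le u$, the \emph{box} $[\ell,u]$ is the set $\{x:\ell\le x\le u\}$, and $\ell$ and $u$ are its lower and upper \emph{corners}. When $q=2$, boxes are the satisfying sets of conjunctions of literals. The indicator of a set $R$ is $\one_R$, the $i$th unit vector is $e_i$, and $\|\cdot\|$ is the Euclidean norm. We write $\log$ for the logarithm in base two.

\section{Model, earlier results and intuition}\label{sec:model}

A \emph{decision tree} is a rooted binary tree whose nodes are boxes. The root is $X$. An internal node $[\ell,u]$ carries a test $x_i<\theta$ with $\ell_i<\theta\le u_i$, which splits it into two children. The left child keeps the corner $\ell$ and has $u_i$ replaced by $\theta-1$. The right child keeps the corner $u$ and has $\ell_i$ replaced by $\theta$. The leaves partition $X$ and carry labels from a set $Y$. The \emph{size} of a tree is its number of leaves.

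A network is described by its output $f:X\to Y$ and its representation $\varphi:X\to\mathbb{R}^m$, scaled so that $\|\varphi(x)\|\le1$ for all $x$. Fix an integer $\tau\ge1$ and an error level $\nu\ge0$. We call a box $R$ \emph{represented} if it has a \emph{probe} $w\in\mathbb{R}^m$ satisfying
\begin{equation}\label{eq:probe}
\|w\|\le\tau,\qquad |w^T\varphi(x)|\ge1\ \text{ for } x\in R,\qquad |w^T\varphi(x)|\le\nu\ \text{ for } x\in X\setminus R .
\end{equation}
A tree is represented if all of its nodes are. We study the following problem, which we call decision tree distillation (DTD):
\begin{equation}\label{eq:dtd}
\textbf{DTD: }\left\{
\begin{array}{l}
f \text{ and } \varphi \text{ can be evaluated at any point of } X,\\
f \text{ is computed by an unknown represented tree of size } s \text{ and depth at most } r,\\
\text{find a tree of size at most } s \text{ and depth at most } r \text{ that computes } f.
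\end{array}\right.
\end{equation}
The algorithm knows $\tau$ and $r$, but not the probes. The map $\varphi$ may contain any amount of information unrelated to the tree, including other boxes.

The hypothesis of~\cite{boix} is that $w^T\varphi=\one_R$ on all of $X$ for each node $R$. This is a special case of~\eqref{eq:probe} with $\nu=0$, where $\tau$ bounds the product of the norms of $w$ and $\varphi$. The goal in~\cite{boix} is also weaker than~\eqref{eq:dtd}, since the output only needs error at most $\varepsilon$ under a distribution from which samples are drawn.

Finite precision causes no difficulty. Suppose that $w^T\varphi=\one_R$ and $\|w\|\le\tau/2$, and let $0<\nu\le1$. Round the entries of $\varphi$ toward zero so that $\varphi(x)$ moves by at most $\nu/\tau$. Then $2w$ satisfies~\eqref{eq:probe} for the rounded map, whose entries have $\mathcal{O}(\log(m\tau/\nu))$ bits. We therefore assume that $\varphi$ is rational. Each evaluation of $f$ or $\varphi$ counts as one step, and all running times are also polynomial in the bit length of the values returned.

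\subsection{Related models and applications}

Learning with supervision of intermediate values is studied in the theory of chain of thought~\cite{joshi}, where those values are shown to the learner. In~\eqref{eq:dtd} they are hidden behind an unknown linear map. Finding them amounts to finding the structured members of the function space $\{w^T\varphi:w\in\mathbb{R}^m\}$. Besides single trees, this is useful for the following tasks.
\begin{itemize}
\item Explaining one prediction. Given an input, one wants the rules that it satisfies and that the network represents (Theorem~\ref{thm:gen}).
\item Extracting rule sets and ensembles. The network computes a union of boxes or a sum of trees (Corollaries~\ref{cor:dnf} and~\ref{cor:ens}). Without the representation, learning DNF formulas under arbitrary distributions is hard under average-case and cryptographic assumptions, even with queries~\cite{dss,ak}.
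\item Reading features in superposition~\cite{elhage}. The representation is a sparse combination of many more than $m$ directions (Corollary~\ref{cor:sup}).
\end{itemize}

\subsection{Distillation under arbitrary distributions}

The question we address is whether a represented tree of size $s$ and depth $r$ can be distilled into a tree of size $s$, under every distribution, in time polynomial in all the parameters.

\subsubsection{Known results}\label{sec:known}

All results quoted here are for $q=2$. Four of them make no use of a representation; we state them for constant accuracy.
\begin{itemize}
\item From random examples, trees can be learned under any distribution in time $d^{\mathcal{O}(\log s)}$, but the output tree may be equally large~\cite{eh}.
\item With queries to $f$, they can be learned under any distribution in polynomial time, but the output is not a tree~\cite{bshouty,beimel}.
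\item With queries to $f$ and under the uniform distribution, a tree can be learned in time $\poly(d)\,s^{\mathcal{O}(\log\log s)}$~\cite{blqt}.
\item With queries to $f$ and under arbitrary distributions, finding an accurate tree of size $s$ is NP-hard~\cite{kst}.
\end{itemize}
The closest work to ours is that of Boix-Adser\`a~\cite[Theorem 3.6]{boix}. Under the linear representation hypothesis, it produces a tree of size $s$ and error $\varepsilon$ in time
\begin{itemize}
\item $\poly(d,m,\tau,s,1/\varepsilon)$ under the uniform distribution, and
\item $\poly(d,m,\tau,2^r,1/\varepsilon)$ under an arbitrary distribution.
\end{itemize}
The second bound is polynomial for trees of logarithmic depth, and exponential for a decision list with $d+1$ leaves. That algorithm grows a set of candidate conjunctions from the root, prunes it with linear probes, and assembles a tree by dynamic programming. We keep this outline. What changes is the pruning step, which we apply to corners, and the final fit, which we make exact.

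\subsubsection{Examples and lower bounds}

\begin{example}[A deep path]\label{ex:path}
For $x^*\in\{0,1\}^d$, let $T_{x^*}$ test $x_1,x_2,\dots$ in turn. It outputs $0$ at the first disagreement with $x^*$, and $1$ if there is none. This tree has $d+1$ leaves. A given conjunction of many literals vanishes, with high probability, on a uniform sample of polynomial size. The zero probe then fits it perfectly, so such a sample does not tell the deep nodes of $T_{x^*}$ from other conjunctions. Under the uniform distribution the deep nodes can be dropped. Under a distribution that puts half of its mass on $x^*$, they may matter a great deal.
\end{example}

\begin{example}[Corners raise the rank]\label{ex:rank}
Let $d=3$ and consider the tree with leaves $0{*}{*}$, $100$, $101$ and $11{*}$. Let $\varphi$ be an unknown invertible linear image of the four leaf indicators. List the vectors $\varphi(000),\varphi(001),\dots,\varphi(111)$ in this order. The rank goes up at $000$, $100$, $101$ and $110$, which are the lower corners of the leaves. In the reverse order it goes up at $111$, $101$, $100$ and $011$, which are the upper corners. Appending an arbitrary coordinate to $\varphi$ adds at most one point to each list and removes none.
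\end{example}

Corners need not be likely inputs. Our first lower bound shows that evaluations outside the sample cannot be avoided. It adapts the classical reduction from covering problems to tree learning~\cite{hancock}.

\begin{lemma}\label{lem:np}
Let $q=2$ and $\nu=0$. Consider an algorithm that only receives triples $(x,\varphi(x),f(x))$ with $x$ drawn from an arbitrary distribution. Suppose that, whenever $f$ has a represented tree of size at most $s$, it returns with probability $2/3$ a tree of size at most $s$ and error at most $\varepsilon$, in time $\poly(d,m,\tau,s,1/\varepsilon)$. Then $\mathrm{NP}=\mathrm{RP}$.
\end{lemma}

\begin{proof}
Take a graph with $d$ vertices and $n$ edges, and an integer $k\le d$. Let $x^0=0$ have label $0$, and let the incidence vectors $x^1,\dots,x^n$ of the edges have label $1$. Put $s=k+1$, $m=\tau=n+k+2$ and $\varepsilon=1/(n+2)$, and number the coordinates of $\mathbb{R}^m$ from $0$. Run the algorithm for its allotted time on the uniform distribution over these points, with $\varphi(x^j)=e_j$. Accept if it returns a tree of size at most $s$ that labels all of them correctly.

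Suppose there is a vertex cover of size at most $k$. The disjunction $f$ of its variables fits the labels and has a tree with at most $k+1$ leaves. For $x\notin\{x^0,\dots,x^n\}$ define $\varphi(x)=e_{n+t}$, where $t\ge1$ is the index of the leaf containing $x$. The indicator of each node is a sum of distinct coordinates of $\varphi$, so the tree is represented. We therefore accept with probability at least $2/3$.

Conversely, suppose we accept. The path followed by $x^0$ has at most $k$ tests. Each $x^j$ with $j\ge1$ leaves this path, so the tested variables form a vertex cover.
\end{proof}

Our second lower bound limits the error level. It uses nearly orthogonal vectors, as do the lower bounds for misspecified linear models in~\cite{du,lsw}.

\begin{lemma}\label{lem:noise}
Let $q=2$, $m\ge16(d+1)^3$, $\tau=2(d+1)m$ and $\nu=4(d+1)^{3/2}/\sqrt m$. Any algorithm that accesses $f$ and $\varphi$ only by evaluations, and solves~\eqref{eq:dtd} with probability at least $1/2$ on all instances with $s=d+1$ and $r=d$, needs at least $2^{d-1}-1$ evaluations of $f$ in the worst case.
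\end{lemma}

\begin{proof}
For each binary string $\pi$ of length at most $d$, draw $a_\pi\in\{-1,1\}^m$ uniformly and independently. Put $\mu=2\sqrt{(d+1)/m}$. By Hoeffding's inequality, two distinct strings satisfy $|a_\pi^Ta_{\pi'}|>\mu m$ with probability at most $2e^{-2(d+1)}$. There are fewer than $2^{2d+1}$ pairs, so we can fix vectors for which this never happens. Define
\[
\varphi(x)=\frac1{(d+1)m}\sum_{\pi\text{ prefix of }x}a_\pi,\qquad w_\pi=2(d+1)a_\pi .
\]
Then $\|\varphi(x)\|\le1$ and $\|w_\pi\|\le\tau$. Note that $\nu=2(d+1)\mu\le1$. If $\pi$ is a prefix of $x$ then $w_\pi^T\varphi(x)\ge2-\nu\ge1$, and otherwise $|w_\pi^T\varphi(x)|\le\nu$. Hence this one map $\varphi$ represents every tree $T_{x^*}$ of Example~\ref{ex:path}.

Consider an algorithm limited to $Q$ evaluations of $f$. Fix its random choices and answer every evaluation with $0$. It succeeds on $T_{x^*}$ only if $x^*$ is one of the points evaluated in this run, or if the output of this run is the indicator of $x^*$. For uniform $x^*$, its success probability is thus at most $(Q+1)2^{-d}$.
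\end{proof}

This section leaves us with two constraints.
\begin{itemize}
\item Unless $\mathrm{NP}=\mathrm{RP}$, an efficient algorithm must use the representation and must choose some of its own inputs.
\item Exact recovery from evaluations cannot tolerate errors much larger than $m^{-1/2}$.
\end{itemize}

\section{Distillation at any depth}\label{sec:main}

Section~\ref{sec:defs} introduces a numerically stable version of the rank test of Example~\ref{ex:rank}. Section~\ref{sec:results} uses it to prove the theorems. Throughout, we set
\begin{equation}\label{eq:K}
K=2m\left\lceil\log(8\tau^2)\right\rceil
\qquad\text{and assume that}\qquad
\nu\le\frac1{2\sqrt K}.
\end{equation}

\subsection{Definitions and basic facts}\label{sec:defs}

\begin{definition}
Let $\psi=2\tau\varphi$. For a finite set $P\subseteq X$, let $V_P=I+\sum_{p\in P}\psi(p)\psi(p)^T$. A point $x$ is \emph{new for $P$} if $\psi(x)^TV_P^{-1}\psi(x)\ge1$.
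\end{definition}

This condition can be checked in polynomial time with rational arithmetic. The first part of the next lemma is the determinant argument familiar from linear bandits~\cite{abbasi}. We include its proof for completeness.

\begin{lemma}\label{lem:new}
The following hold.
\begin{enumerate}
\item If $p_1,\dots,p_N$ are distinct and each $p_j$ is new for $\{p_1,\dots,p_{j-1}\}$, then $N\le K$.
\item Let $R$ be a represented box, and let $P$ be a set of at most $K$ points with $P\cap R=\emptyset$. Then every point of $R$ is new for $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Adding a point $x$ to $P$ multiplies $\det V_P$ by $1+\psi(x)^TV_P^{-1}\psi(x)$. For $P=\{p_1,\dots,p_N\}$ this gives $\det V_P\ge2^N$. The trace of $V_P$ is at most $m+4\tau^2N$, so $\det V_P\le(1+4\tau^2N/m)^m$. With $t=N/m$ we obtain $2^t\le1+4\tau^2t$. If $t\le4$ then $N\le K$, because $K\ge6m$. If $t>4$ then $t\le2^{t/2}$, so $2^t\le8\tau^22^{t/2}$ and $t\le2\log(8\tau^2)$. This proves the first claim.

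For the second, let $w$ be a probe of $R$ and put $v=w/(2\tau)$, so that $v^T\psi=w^T\varphi$. Since $P$ avoids $R$,
\[
v^TV_Pv=\|v\|^2+\sum_{p\in P}\left(w^T\varphi(p)\right)^2\le\frac14+K\nu^2\le\frac12 .
\]
For $x\in R$, the Cauchy--Schwarz inequality gives
\[
1\le\left(v^T\psi(x)\right)^2\le\left(v^TV_Pv\right)\left(\psi(x)^TV_P^{-1}\psi(x)\right),
\]
so $x$ is new for $P$.
\end{proof}

\begin{definition}
For $C\subseteq X$, the set $\Select(C)$ is obtained by scanning $C$ in increasing lexicographic order and keeping each point that is new for the set of points kept so far.
\end{definition}

\begin{corollary}\label{cor:select}
The set $\Select(C)$ has at most $K$ points. For every represented box $R$ that meets $C$, it contains the lexicographically first point of $C\cap R$. In particular, the represented boxes have at most $K$ distinct lower corners, and a represented tree has size at most $K$.
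\end{corollary}

\begin{proof}
The size bound is the first part of Lemma~\ref{lem:new}. When the scan reaches the first point of $C\cap R$, no kept point lies in $R$, so that point is kept by the second part. The first point of a box is its lower corner, hence $\Select(X)$ contains the lower corners of all represented boxes. Finally, the leaves of a tree are disjoint and so have distinct lower corners.
\end{proof}

The \emph{reflection} $\bar x=(q-1,\dots,q-1)-x$ maps boxes to boxes and trees to trees, and it exchanges lower and upper corners. Any procedure for lower corners therefore yields one for upper corners: run it on $x\mapsto\varphi(\bar x)$ and reflect the output. In particular, at most $K^2$ boxes are represented.

\begin{definition}
Let $L,U\subseteq X$. A tree is \emph{built on} $(L,U)$ if each of its nodes has its lower corner in $L$ and its upper corner in $U$. The pair $(L,U)$ is a \emph{corner system} if $|L|,|U|\le K$ and every represented tree is built on it.
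\end{definition}

A corner system may contain spurious points. The next two lemmas show that they do no harm. The first is a standard dynamic program; see~\cite{glr,mr,boix}.

\begin{lemma}\label{lem:dp}
Let $|L|,|U|\le K$, with the lower corner of $X$ in $L$ and its upper corner in $U$. Given $n$ labeled points and bounds $s\ge1$ and $r\ge0$, one can find in time $\poly(n,d,b,K)$ a tree that mislabels the fewest points among all trees built on $(L,U)$ of size at most $s$ and depth at most $r$.
\end{lemma}

\begin{proof}
A tree built on $(L,U)$ has at most $K$ leaves, so we may assume $s,r\le K$. Call a box admissible if its corners are in $L$ and $U$ respectively. There are at most $K^2$ admissible boxes. Each has at most $K$ splits into two admissible boxes, because a split is determined by the lower corner of the right child.

Let $E(R,t,h)$ be the least number of errors on the points in $R$, over subtrees with root $R$, admissible nodes, at most $t$ leaves and depth at most $h$. One option is a single leaf with a most frequent label. When $t\ge2$ and $h\ge1$, the other options have cost
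\[
E(R_0,t_0,h-1)+E(R_1,t-t_0,h-1),
\]
where $(R_0,R_1)$ is an admissible split of $R$ and $1\le t_0<t$. We fill the table by increasing $h$, and read the tree from the choices that attain $E(X,s,r)$.
\end{proof}

\begin{lemma}\label{lem:test}
Let $T$ and $T'$ be trees whose leaves have their lower corners in $L$. If they agree on
\[
Z(L)=\{\ell\vee\ell':\ \ell,\ell'\in L\},
\]
then they agree on all of $X$.
\end{lemma}

\begin{proof}
Let $x$ lie in the leaf $[\ell,u]$ of $T$ and in the leaf $[\ell',u']$ of $T'$. The point $z=\ell\vee\ell'$ satisfies $\ell\le z\le x\le u$ and $\ell'\le z\le x\le u'$, so it lies in both leaves. Hence $T(x)=T(z)=T'(z)=T'(x)$.
\end{proof}

\begin{corollary}\label{cor:reduce}
Given a corner system, problem~\eqref{eq:dtd} can be solved deterministically with at most $K^2$ evaluations of $f$, in time $\poly(d,b,K)$.
\end{corollary}

\begin{proof}
Label $Z(L)$ with $f$. Apply Lemma~\ref{lem:dp} with depth bound $r$ and size bounds $1,2,\dots,K$, and return the first tree that makes no error. The hidden tree is built on $(L,U)$, so this happens at a size bound of at most $s$. By Lemma~\ref{lem:test}, the output agrees with the hidden tree everywhere.
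\end{proof}

It remains to find a corner system without scanning the whole domain.

\subsection{Main distillation results}\label{sec:results}

In the Boolean case, the lower corner of a child differs from that of its parent in at most one bit. It is therefore enough to scan the neighbors of the points already kept, which is what Algorithm~\ref{alg:sweep} does. Exploring the successors of independent elements in a monomial order is also the mechanism of the Buchberger--M\"oller algorithm~\cite{mb}.

\begin{algorithm}[ht]
\caption{Lower corners of represented trees, for $q=2$}\label{alg:sweep}
\begin{algorithmic}[1]
\STATE $L\leftarrow\emptyset$ and $C\leftarrow\{0\}$.
\WHILE{$C\neq\emptyset$}
\STATE Remove from $C$ its lexicographically first point $x$, and evaluate $\varphi(x)$.
\IF{$x$ is new for $L$}
\STATE $L\leftarrow L\cup\{x\}$ and $C\leftarrow C\cup\{x+e_i:\ x_i=0\}$.
\ENDIF
\ENDWHILE
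\RETURN $L$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sweep}
Algorithm~\ref{alg:sweep} evaluates $\varphi$ at most $dK+1$ times. Its output has at most $K$ points and contains the lower corner of every node of every represented tree.
\end{lemma}

\begin{proof}
The points inserted while $x$ is processed come after $x$ in lexicographic order. Points are therefore processed in strictly increasing order, each at most once. By Lemma~\ref{lem:new}, at most $K$ of them are kept. Each kept point inserts at most $d$ others, which gives the bound on the evaluations.

Suppose that the lower corner $\ell$ of a represented box $R$ enters $C$. When $\ell$ is processed, every $p\in L$ satisfies $p\prec\ell$ and so lies outside $R$. By Lemma~\ref{lem:new}, $\ell$ is kept.

Now fix a represented tree and use induction on the depth of a node. The lower corner of the root is $0$, which is in $C$ initially. Suppose that a node with lower corner $\ell\in L$ tests the variable $x_i$. Then $\ell_i=0$, and its children have lower corners $\ell$ and $\ell+e_i$. The latter entered $C$ when $\ell$ was kept, so it is kept as well.
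\end{proof}

\begin{theorem}\label{thm:bool}
Let $q=2$ and assume~\eqref{eq:K}. Suppose that $f$ is computed by a represented tree of size $s$ and depth at most $r$. There is a deterministic algorithm that returns a tree of size at most $s$ and depth at most $r$ that equals $f$ on all of $\{0,1\}^d$. It makes at most $2dK+2$ evaluations of $\varphi$ and at most $K^2$ evaluations of $f$, and it runs in time $\poly(d,m,\log\tau)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sweep}, Algorithm~\ref{alg:sweep} and its reflection produce a corner system. Apply Corollary~\ref{cor:reduce}.
\end{proof}

The output has error zero under every distribution, so Theorem~\ref{thm:bool} answers the question of~\cite{boix}. Compared with the bound $\poly(d,m,\tau,2^r,1/\varepsilon)$ of Section~\ref{sec:known}, the parameters $2^r$ and $1/\varepsilon$ disappear and $\tau$ is replaced by its logarithm. With $r=d$, the output is at least as small as every represented tree that computes $f$.

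\begin{remark}\label{rem:exact}
If $\nu=0$ and $\varphi$ is known exactly, one can call $x$ new when $\varphi(x)$ is outside the span of $\{\varphi(p):p\in P\}$. Both parts of Lemma~\ref{lem:new} then hold with $K=m$, and no bound on the probes is needed.
\end{remark}

\subsubsection{Sharpness of Theorem~\ref{thm:bool}}

Take $d=\lceil\log^2m\rceil$ and $\tau=2(d+1)m$, with $m$ large. Theorem~\ref{thm:bool} runs in time $\poly(m)$ for errors up to $c\,(m\log m)^{-1/2}$, where $c>0$ is an absolute constant. By Lemma~\ref{lem:noise}, errors of order $m^{-1/2}\log^3m$ already force $m^{\Omega(\log m)}$ evaluations. The tolerance in~\eqref{eq:K} is thus optimal up to polylogarithmic factors for exact recovery from evaluations.

The count behind the theorem is also nearly optimal when $q$ is unrestricted. In the setting of Remark~\ref{rem:exact}, at most $m^2$ boxes are represented. For $d=1$, $q=m$ and the one-hot representation, all $m(m+1)/2$ intervals are represented.

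\subsubsection{A more general result}

Algorithm~\ref{alg:sweep} has two limitations. With numerical attributes, a corner has up to $d(q-1)$ possible successors, which is exponential in $b$. Also, a box is reached only through its ancestors, whereas a network may represent the terms of a DNF formula and none of their subterms. We remove both limitations by determining a corner one bit at a time, starting from any point of the box.

Write each point as a string of $db$ bits, coordinate after coordinate, with the most significant bits first. The lexicographic orders on points and on strings coincide. The points that begin with a given prefix $\pi$ form a box $[\alpha_\pi,\beta_\pi]$. Fix $x\in X$. We call $\pi$ \emph{feasible} if $\alpha_\pi\le x$, and in that case we define
\[
z_x(\pi)=\beta_\pi\wedge x .
\]
This point begins with $\pi$, and it is the largest point below $x$ that does.

\begin{algorithm}[ht]
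\caption{Lower corners of the represented boxes that contain $x$}\label{alg:point}
\begin{algorithmic}[1]
\STATE Let $\Pi_0$ consist of the empty string.
\FOR{$j=1,\dots,db$}
\STATE $C_j\leftarrow\{z_x(\pi):\ \pi\text{ is a feasible one-bit extension of a string in }\Pi_{j-1}\}$.
\STATE Let $\Pi_j$ be the set of prefixes of length $j$ of the points of $\Select(C_j)$.
\ENDFOR
\RETURN $L(x)=\Pi_{db}$, viewed as a set of points.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:gen}
Let $q=2^b$ be arbitrary and assume~\eqref{eq:K}. The following can be done deterministically in time $\poly(d,b,m,\log\tau)$.
\begin{enumerate}
\item Given $x\in X$, compute sets $L(x)$ and $U(x)$ of at most $K$ points each, such that every represented box containing $x$ has its lower corner in $L(x)$ and its upper corner in $U(x)$. This takes at most $4Kdb$ evaluations of $\varphi$.
\item Compute a corner system with at most $8K^3db$ evaluations of $\varphi$, and hence solve~\eqref{eq:dtd}.
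\end{enumerate}
\end{theorem}

The point $z_x(\pi)$ stands in for a corner of which only the prefix $\pi$ is known. It need not be the first point of the box, but it is the first point of the box among the current candidates. That is all Corollary~\ref{cor:select} requires.

\begin{proof}
For the first claim, run Algorithm~\ref{alg:point}. Corollary~\ref{cor:select} gives $|\Pi_j|\le K$, and hence $|C_j|\le2K$, for all $j$. The algorithm therefore makes at most $2Kdb$ evaluations.

Let $R=[\ell,u]$ be a represented box containing $x$, and let $\pi_j$ be the prefix of $\ell$ of length $j$. We show by induction that $\pi_j\in\Pi_j$. This is clear for $j=0$. Suppose that $\pi_{j-1}\in\Pi_{j-1}$. Since $\alpha_{\pi_j}\le\ell\le x$, the prefix $\pi_j$ is feasible, so $z=z_x(\pi_j)$ belongs to $C_j$. Moreover,
\[
\ell\le\beta_{\pi_j}\wedge x=z\le x\le u,
\]
so $z\in R$.

Distinct points of $C_j$ have distinct prefixes of length $j$. A point $z'\in C_j$ with $z'\prec z$ thus has a prefix strictly smaller than $\pi_j$. It follows that $z'\prec\ell$, and so $z'\notin R$. Hence $z$ is the first point of $C_j\cap R$. By Corollary~\ref{cor:select} it is kept, and $\pi_j\in\Pi_j$. Taking $j=db$ gives $\ell\in L(x)$. The set $U(x)$ is obtained by reflection.

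For the second claim, let $L_0$ and $U_0$ consist of the lower and the upper corner of $X$, respectively. For $t=1,\dots,K$, put
\[
L_t=\Select\Big(\bigcup_{x\in L_{t-1}\cup U_{t-1}}L(x)\Big),
\]
and define $U_t$ from the sets $U(x)$ by the reflected selection. Both sets have at most $K$ points.

We claim that every node of depth at most $t$ in a represented tree has its lower corner in $L_t$ and its upper corner in $U_t$. This holds for $t=0$. For $t\ge1$, such a node $R$ either has depth at most $t-1$ or shares a corner with a parent of depth $t-1$. In both cases it contains some $x\in L_{t-1}\cup U_{t-1}$. Its lower corner is then in $L(x)$ by the first claim, and it survives the selection by Corollary~\ref{cor:select}. The same argument applies to its upper corner.

A represented tree has at most $K$ leaves, and so depth less than $K$. Therefore $(L_K,U_K)$ is a corner system. We used the first claim at most $2K^2$ times, and the selections involve only points that were already evaluated. This gives the bound $8K^3db$. Corollary~\ref{cor:reduce} completes the proof.
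\end{proof}

\paragraph{Consequences.} The corner system does not depend on the labels. It can therefore be used when the network does not compute a tree exactly.

\begin{corollary}[Agnostic distillation]\label{cor:agn}
Assume~\eqref{eq:K}. Let $Y$ be finite, let $\mathcal{D}$ be any distribution on $X\times Y$, and let $\varepsilon,\delta\in(0,1)$. Suppose that some represented tree of size at most $s$ has error $\mathrm{opt}$ under $\mathcal{D}$. From
\[
n=\left\lceil 2\varepsilon^{-2}\big(2s\ln(K+|Y|)+\ln(2/\delta)\big)\right\rceil
\]
samples and evaluations of $\varphi$, one can find in time $\poly(n,d,b,m,\log\tau)$ a tree of size at most $s$ whose error is at most $\mathrm{opt}+\varepsilon$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Compute a corner system, and apply Lemma~\ref{lem:dp} to the sample with $r=s$. A tree built on $(L,U)$ is determined by listing its nodes in preorder, giving the label of each leaf and the lower corner of the right child of each internal node. There are thus at most $(K+|Y|)^{2s}$ such trees of size at most $s$, and this family does not depend on the sample. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all their empirical errors are within $\varepsilon/2$ of their true errors.
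\end{proof}

The next corollary assumes only that the terms themselves are represented. It combines Theorem~\ref{thm:gen} with greedy covering, as in~\cite{haussler}.

\begin{corollary}[DNF formulas]\label{cor:dnf}
Assume~\eqref{eq:K}, and let $f$ be the indicator of a union of $s$ represented boxes. Let $\varepsilon,\delta\in(0,1)$. Given samples from any distribution on $X$ and evaluations of $f$ and $\varphi$, one can find a union of at most $s'=\lceil s\ln(2/\varepsilon)\rceil$ boxes that has error at most $\varepsilon$ with probability at least $1-\delta$. The running time is $\poly(d,b,m,s,\log\tau,1/\varepsilon,\log(1/\delta))$.
\end{corollary}

\begin{proof}
Draw and label $\lceil2\varepsilon^{-2}(s'\ln(q^{2d}+1)+\ln(2/\delta))\rceil$ samples. For each positive sample $x$, list the boxes $[\ell,u]$ with $\ell\in L(x)$ and $u\in U(x)$. Discard those that contain a negative sample. Every term of $f$ that contains a sample remains, so at most $s$ of the remaining boxes cover all positive samples.

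Choose $s'$ times a box that covers the most uncovered positive samples, stopping early if none is left. The empirical error is then at most $(1-1/s)^{s'}\le\varepsilon/2$. There are at most $(q^{2d}+1)^{s'}$ unions of at most $s'$ boxes, so Hoeffding's inequality and a union bound finish the proof.
\end{proof}

For sums of trees we replace Lemma~\ref{lem:test} by the basis computation of Raz and Shpilka~\cite{rs}.

\begin{corollary}[Ensembles]\label{cor:ens}
Assume~\eqref{eq:K}, and let $f$ be a sum of any number of represented trees with rational labels. In deterministic time $\poly(d,b,m,\log\tau)$, one can write $f$ exactly as a linear combination of at most $K^2$ indicators of boxes.
\end{corollary}

\begin{proof}
Compute a corner system. Let $\chi(x)$ be the vector of the values $\one_{[\ell,u]}(x)$ over all boxes with $\ell\in L$ and $u\in U$. Then $f=c^T\chi$ for some vector $c$. The vector $\chi(x)$ is the entrywise product of vectors $\chi_1(x_1),\dots,\chi_d(x_d)$, where $\chi_i(x_i)$ records the conditions $\ell_i\le x_i\le u_i$. Each $\chi_i$ takes all its values on a set $\Theta_i$ of at most $2K+1$ integers, namely $0$, the $\ell_i$, and those $u_i+1$ that are less than $q$.

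For $i=1,\dots,d$, we keep at most $K^2$ assignments of $(x_1,\dots,x_i)$ whose partial products form a basis of the span of all partial products of length $i$. To pass from $i-1$ to $i$, extend each kept assignment by each value in $\Theta_i$ and extract a basis. This preserves the spanning property, because entrywise multiplication by a fixed vector is linear.

We end with a set $Z$ of at most $K^2$ points such that $\chi(Z)$ spans $\chi(X)$. Evaluate $f$ on $Z$ and find any $c'$ with $c'^T\chi(z)=f(z)$ for all $z\in Z$. Then $c'-c$ is orthogonal to $\chi(X)$, so $c'^T\chi=f$.
\end{proof}

Finally, errors much larger than $m^{-1/2}$ are harmless when they arise from a polynomial number of binary features in superposition.

\begin{corollary}[Superposition]\label{cor:sup}
Replace the assumptions on $\varphi$ by the following. We have $\varphi(x)=Ah(x)$, where $h(x)\in\{0,1\}^k$ has at most $a$ nonzero entries. The matrix $A\in\mathbb{R}^{m\times k}$ has unit columns whose pairwise inner products are less than $1/(2a^2)$ in absolute value. Both $A$ and $h$ are unknown. Suppose that the indicator of each node of the hidden tree is a coordinate of $h$. Then, given $k$ and $a$, problem~\eqref{eq:dtd} can be solved deterministically in time $\poly(d,b,m,k)$.
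\end{corollary}

\begin{proof}
We may assume $1\le a\le k$. The inner product $\varphi(x)^T\varphi(y)$ differs from the integer $h(x)^Th(y)$ by less than $1/2$, so rounding recovers the latter. The map $h/a$ is a representation of dimension $k$ for which the tree is represented with $\tau=a$ and $\nu=0$.

Our algorithms use a representation only to decide whether a point is new, and inner products suffice for that. Indeed, if $\Psi$ has columns $\psi(p)$ for $p\in P$, the Woodbury identity gives
\[
\psi(x)^TV_P^{-1}\psi(x)=\|\psi(x)\|^2-\psi(x)^T\Psi\left(I+\Psi^T\Psi\right)^{-1}\Psi^T\psi(x).
\]
We can therefore apply Theorem~\ref{thm:gen} to $h/a$.
\end{proof}

\section{Conclusion and open questions}\label{sec:concl}

We have shown that a decision tree whose nodes are linearly represented can be distilled exactly, with no increase in size, in time polynomial in the dimensions of the input and of the representation. The depth plays no role, which resolves the question raised in~\cite{boix}. The reason is that the represented boxes have only $\mathcal{O}(m\log(2\tau))$ distinct lower and upper corners, and these can be found by ordered scans.

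Three questions are not answered by our results.
\begin{enumerate}
\item Lemma~\ref{lem:noise} concerns exact recovery. We do not know whether a tree of size $s$ and error $\varepsilon$ can be found in polynomial time, from samples and evaluations, when $\nu$ is much larger than $m^{-1/2}$.
\item Like~\cite{boix}, we require the probes to be valid on the whole domain. Lemma~\ref{lem:np} shows that the values of $\varphi$ on random samples are not enough. It would be useful to find an intermediate hypothesis, such as validity near the data.
\item The counting argument is specific to boxes. Cutting off any subset of $m$ small disjoint corners from a convex $m$-gon gives $2^m$ convex polygons whose indicators lie in a space of dimension $m+1$. Trees with oblique splits will therefore need a different argument.
\end{enumerate}

\end{document}
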